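\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\DE}{D_{\Ec}}
\newcommand{\Dbar}{\overline{D}_{\Ec}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
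\newtheorem{ex}[thm]{Example}

\title{Optimally approximating quantum exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how many parameters a quantum exponential family (Gibbs family) needs in order to approximate every state on $\Cb^n$. If the family has dimension $k$, then some state has relative entropy at least $\log\frac{n(n+1)}{n+k+1}$ from it. Apart from two trivial cases, equality holds only for the family of states invariant under a time reversal of square $-1$. For every integer $c\le n$, the least dimension that achieves error $\log c$ is $n^2/c+O(n)$, and for $c=2$ it is found exactly. Up to less than half a bit, the leading term $\log(n^2/k)$ also bounds the error of every adaptive procedure that estimates a state from $k\gg n$ expectation values. The main tool is a majorization theorem for large linear spaces of Hermitian matrices.
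\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Hb_n$ be the real vector space of Hermitian $n\times n$ matrices. A \emph{state} is a positive semidefinite $\rho\in\Hb_n$ of trace one, and $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ is the relative entropy. A matrix $R\in\Hb_n$ and a subspace $\Tc\subseteq\Hb_n$ containing the identity $\one$ define the \emph{quantum exponential family}
\begin{equation}
\label{eq:fam}
\Ec=\left\{ e^{R+A}/\tr e^{R+A} : A\in\Tc\right\}
\end{equation}
of dimension $k=\dim\Tc-1$. The function $\DE(\rho)=\inf_{\sigma\in\Ec}D(\rho\|\sigma)$ is upper semicontinuous, so it has a maximum. The subject of this article is the following problem:
\begin{itemize}
\item Given $c\ge1$, find the least dimension $k_n(c)$ of a quantum exponential family on $\Cb^n$ with $\max\DE\le\log c$, and find the families that attain it.
\end{itemize}
For $R=0$, the number $\DE(\rho)$ is the entropy gained when $\rho$ is replaced by the maximum entropy state with the same expectation values on $\Tc$, see~\cite[Section~3]{WKAZ}. The problem thus asks how many observables are needed for maximum entropy inference to lose at most $\log c$ on every state.

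Ay~\cite{Ay} began the study of $\max\DE$ for probability distributions; see~\cite{AH} for later work. Rauh~\cite{Rauh} posed the problem of optimizing the family. He proved that a $k$-dimensional exponential family on $N$ points has $\max\DE\ge\log\frac{N}{k+1}$, that equality forces a partition model, and that error $\log2$ needs dimension exactly $\lceil N/2\rceil-1$. For quantum states, Weis, Knauf, Ay and Zhao~\cite{WK,WKAZ} studied the local maximizers of $\DE$ and showed that their rank is $O(\sqrt k)$.

Rauh's proof uses a distribution of small support with the same moments as the uniform distribution. For matrices, the same argument and the rank bound of Barvinok and Pataki~\cite{Barvinok,Pataki} give $\max\DE\ge\log(n/\sqrt{k+1})$, that is, $k_n(c)+1\ge n^2/c^2$. No better lower bound seems to be in the literature. On the other hand, block diagonal states achieve error $\log c$ with about $n^2/c$ parameters. The latter scale also occurs in the tomography of states of rank $n/c$~\cite{HMW} and in the relative entropy nets of~\cite{DJR}. The main result closes this gap.

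\begin{defi}
A \emph{time reversal} is an antiunitary operator $\Theta$ with $\Theta^2=-\one$. It exists on $\Cb^n$ if and only if $n$ is even. The \emph{Kramers family} of $\Theta$ is the set of invertible states that commute with $\Theta$.
\end{defi}

\begin{thm}
\label{thm:main}
Every quantum exponential family $\Ec$ of dimension $k$ on $\Cb^n$ satisfies
\[
\max\DE\ \ge\ \log\frac{n(n+1)}{n+k+1}.
\]
Equality holds if and only if $\Ec$ is the set of all invertible states, the single point $\{\one/n\}$, or a Kramers family.
\end{thm}

Let $D_{n,k}$ be the infimum of $\max\DE$ over the $k$-dimensional families on $\Cb^n$.

\begin{cor}
\label{cor:main}
For all integers $1\le c\le n$,
\[
\frac{n^2}{c}-n+\frac nc\ \le\ k_n(c)+1\ \le\ \frac{n^2}{c}+\frac c4 .
\]
If $k/n\to\infty$ and $k/n^2\to0$, then $D_{n,k}=\log(n^2/k)+o(1)$.
\end{cor}

The smallest possible nonzero value of $\max\DE$ is $\log 2$. For this value the answer is exact, and it depends on the parity of $n$.

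\begin{thm}
\label{thm:log2}
If $n$ is even, then $k_n(2)+1=n(n-1)/2$, and the Kramers families are the only families that attain this dimension. If $n$ is odd, then $k_n(2)+1=(n^2+1)/2$.
\end{thm}

One motivation in~\cite{Rauh} came from algorithms that choose their features adaptively. The next result limits what such algorithms can gain, even if they use no exponential family at all.

\begin{thm}
\label{thm:adaptive}
For all $A_1,\dots,A_k\in\Hb_n$ and every state $\sigma$ there is a state $\rho$ with $\tr\rho A_i=\frac1n\tr A_i$ for all $i$ and
\[
D(\rho\|\sigma)\ \ge\ \log\frac{n^2}{n+k}-\log\frac e2 .
\]
\end{thm}

To apply this to a deterministic procedure that asks for $k$ exact expectation values, one after another, and then outputs a state, let $A_i$ and $\sigma$ be its questions and its output on $\one/n$. The procedure gives the same output on $\rho$. Hence, for $n\ll k\ll n^2$, it improves on a fixed block diagonal family by at most $\log(e/2)+o(1)$, or about $0.44$ bits.

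The idea of the proofs is to control the whole spectrum of a matrix instead of its rank. As in~\cite{Barvinok,Pataki}, one counts directions of improvement at an extremal point. The rank bound counts only directions inside the support. Here the rotations that mix large eigenvalues with small ones are counted as well. They improve to second order, and they account for the difference between $n^2/c^2$ and $n^2/c$.

Section~\ref{sec:prelim} turns the problem into one about linear spaces of matrices. Section~\ref{sec:sym} describes the families that give the upper bounds. Section~\ref{sec:spaces} proves the majorization theorem and Theorem~\ref{thm:adaptive}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:opt}, and Theorem~\ref{thm:log2} in Section~\ref{sec:log2}.

\section{Preliminaries}
\label{sec:prelim}

Spaces of matrices are real vector spaces with inner product $\langle X,Y\rangle=\operatorname{Re}\tr X^*Y$ and norm $\|X\|$. Their dimensions are real, while dimensions of subspaces of $\Cb^n$ are complex. The operator norm is $\|X\|_\infty$, and $H(\rho)=-\tr\rho\log\rho$ is the entropy. For $u\in\Hb_n$, the vector $\lambda(u)$ lists the eigenvalues in nonincreasing order, and $u=u^+-u^-$ is the decomposition into positive and negative parts. Whenever $c\ge2$ is given, $\gamma$ denotes $c-1$.

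\subsection{The function $\Dbar$}

The \emph{normal space} of the family~\eqref{eq:fam} is $\Nc=\Tc^\perp$. It consists of traceless matrices and has dimension $n^2-1-k$. The family is determined by $\Nc$ and the linear functional $\ell(u)=\langle R,u\rangle$ on $\Nc$. The function
\[
\Dbar(u)=\tr(u\log|u|)-\ell(u),\qquad u\in\Nc,
\]
is the matrix version of a function introduced in~\cite{RauhMax}. For $c\ge2$ put
\[
\varphi_c(x)=x\log|x|-\max(x,0)\log\gamma .
\]
Then
\begin{equation}
\label{eq:hom}
\varphi_c(\eps x)=\eps\varphi_c(x)+x\,\eps\log\eps\qquad(\eps>0),
\end{equation}
so $\tr\varphi_c$ is positively homogeneous on traceless matrices.

\begin{defi}
Let $\Nc$ be a space of traceless Hermitian operators, $\ell$ a linear functional on $\Nc$, and $c\ge 2$. The pair $(\Nc,\ell)$ is \emph{$c$-bounded} if $\tr\varphi_c(u)\le\ell(u)$ for all $u\in\Nc$. An element $u$ is \emph{tight} if equality holds.
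\end{defi}

Since $\varphi_2$ is odd, every element of a $2$-bounded pair is tight.

\begin{lemma}
\label{lem:dbar}
If $\Nc\ne0$, then $\max\DE\ge\log2$. If $c\ge2$ and $\max\DE\le\log c$, then $(\Nc,\ell)$ is $c$-bounded.
\end{lemma}

\begin{proof}
Let $u\in\Nc$ with $\tr u^\pm=1$, let $\sigma\in\Ec$, and put $D_\pm=D(u^\pm\|\sigma)$. Since $\langle\log\sigma,u\rangle=\ell(u)$, the difference $D_+-D_-$ equals $\Dbar(u)$. Let $P_\pm$ be the support projections of $u^\pm$. Monotonicity of the relative entropy under measurements gives $e^{-D_\pm}\le\tr\sigma P_\pm$, so $e^{-D_+}+e^{-D_-}\le1$. Hence
\[
\DE(u^+)\ge\log\bigl(1+\exp\Dbar(u)\bigr).
\]
The first claim follows because $\Dbar$ is odd. If $\max\DE\le\log c$, then $\Dbar(u)\le\log\gamma$, and the second claim follows by homogeneity.
\end{proof}

\subsection{Majorization}

For $x\in\Rb^n$ let $M_x:[0,n]\to\Rb$ be the function that equals $x_1+\dots+x_j$ at each integer $j$ and is affine between consecutive integers. Write $M_u=M_{\lambda(u)}$ for $u\in\Hb_n$. For $c\ge2$ and $n\le t<n+1$ consider the condition
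\begin{equation}
\label{eq:maj}
M_u\Bigl(\frac{t-z}{\gamma}\Bigr)\ \ge\ M_u(z)\qquad\text{for all }z\in[t/c,\,n].
\end{equation}
The main case is $t=n$. For traceless $u$ and integer $\gamma$ it says that the spectrum of $u^+\otimes\one_\gamma/\gamma$ majorizes that of $u^-$.

\begin{lemma}
\label{lem:maj}
Let $u\in\Hb_n$ be traceless and satisfy~\eqref{eq:maj}. Then $\rk u^+\le t/c$. If $t=n$, then $\tr\varphi_c(u)\ge0$, and equality implies $\rk u^-=\gamma\rk u^+$.
\end{lemma}

\begin{proof}
Let $p=\rk u^+$. The function $M_u$ increases strictly on $[0,p]$. If $p>t/c$, then~\eqref{eq:maj} fails for $z$ slightly larger than $t/c$.

Let $t=n$. Define nonincreasing functions on $(0,\infty)$ by $\alpha(z)=\lambda_{\lceil z/\gamma\rceil}(u^+)/\gamma$ and $\beta(z)=\lambda_{\lceil z\rceil}(u^-)$, where $\lambda_j=0$ for $j>n$. They have the same integral, and $\alpha$ vanishes beyond $\gamma p$. If $z\le\gamma p$, then $n-z\ge n/c\ge p$, and so
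\[
\int_0^z\alpha=M_u(z/\gamma)\ge M_u(n-z)=\int_0^z\beta .
\]
Thus $\alpha$ majorizes $\beta$. The Hardy--Littlewood--P\'olya inequality for the strictly convex function $x\log x$ gives $\tr\varphi_c(u)=\int\alpha\log\alpha-\int\beta\log\beta\ge0$, with equality only if $\alpha=\beta$ almost everywhere. In that case the supports have the same length.
\end{proof}

\section{Symmetry models}
\label{sec:sym}

The partition models of~\cite{Rauh} consist of the distributions invariant under a group of permutations. In the quantum setting, symmetries may be unitary or antiunitary. Let $\Gamma$ be a finite group of maps $A\mapsto UAU^{-1}$ of $\Hb_n$, with each $U$ unitary or antiunitary. The invertible $\Gamma$-invariant states form an exponential family, with $R=0$ and with $\Tc$ the space of invariant matrices.

\begin{lemma}
\label{lem:sym}
This family satisfies $\max\DE\le\log|\Gamma|$.
\end{lemma}

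\begin{proof}
Let $\bar\rho$ be the average of $\rho$ over $\Gamma$, and let $\sigma=(1-\eps)\bar\rho+\eps\one/n\in\Ec$. Then $\rho\le\frac{|\Gamma|}{1-\eps}\sigma$. Since the logarithm is operator monotone, $D(\rho\|\sigma)\le\log\frac{|\Gamma|}{1-\eps}$. Let $\eps\to0$.
\end{proof}

\begin{ex}
\label{ex:block}
Split $\Cb^n$ into $c\le n$ orthogonal summands whose dimensions $n_j$ differ by at most one, and let $U$ act on the $j$th summand by $e^{2\pi ij/c}$. The invariant states are the block diagonal ones, and $\max\DE\le\log c$. If $r$ is the remainder of $n$ modulo $c$, then
\[
k+1=\sum_j n_j^2=\frac{n^2+r(c-r)}{c}\le\frac{n^2}{c}+\frac c4 .
\]
\end{ex}

\begin{ex}
\label{ex:kramers}
Conjugation by a time reversal $\Theta$ is an orthogonal involution of $\Hb_n$, so the Kramers family has $\max\DE\le\log2$. Here $\Tc$ is the space of quaternionic Hermitian matrices of size $n/2$, and $k+1=n(n-1)/2$. The normal space
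\[
\Nc_\Theta=\{u\in\Hb_n:\Theta u=-u\Theta\}
\]
has dimension $n(n+1)/2$. Its elements satisfy $u^-=\Theta u^+\Theta^{-1}$, so their spectra are symmetric about zero. For $n=2$ it consists of all traceless matrices. In general it is spanned by the traceless matrices supported on the $\Theta$-invariant planes $\operatorname{span}(\chi,\Theta\chi)$, as the spectral decomposition of $u^+$ shows.
\end{ex}

\section{Large spaces of Hermitian matrices}
\label{sec:spaces}

This section proves two existence theorems for matrices under linear constraints.

\begin{thm}
\label{thm:maj}
Let $c\ge2$ and $n\le t<n+1$ be real. Let $\Nc\subseteq\Hb_n$ be a space of traceless matrices of dimension $n^2-1-k$, and let $\ell$ be a linear functional on $\Nc$. If
\begin{equation}
\label{eq:count}
k<\sum_{1\le i\le t/c}\bigl(2\lfloor t-ci\rfloor+3\bigr),
\end{equation}
then some nonzero $u\in\Nc$ satisfies~\eqref{eq:maj} and $\ell(u)\le0$.
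\end{thm}

\begin{thm}
\label{thm:guess}
Let $\omega$ be a state and $R,A_1,\dots,A_k\in\Hb_n$. There is a state $\rho$ with $\tr\rho A_i=\tr\omega A_i$ for all $i$ and
\[
\sum_{j=1}^n(j-1)\lambda_j(\rho)+\langle R,\rho-\omega\rangle\ \le\ \tfrac12\,k\,\|\omega\|_\infty .
\]
\end{thm}

For $\omega=\one/n$ and $R=0$, the second theorem gives a solution with most of its weight on $O(1+k/n)$ eigenvalues, whereas the rank bound gives $\sqrt{k+1}$. Both theorems will be derived from one lemma.

Let $K\subseteq\{x\in\Rb^n:x_1\ge\dots\ge x_n\}$ be a closed convex cone and $x\in K$. A vector $v\in\Rb^n$ is \emph{feasible} if $x+\eps v\in K$ for all small $\eps>0$. A \emph{run} is a maximal interval $\{p,\dots,q\}$ of indices on which $x$ is constant. For $p<q$ put
\[
v_{p,q}=e_p-\frac{e_{p+1}+\dots+e_q}{q-p}.
\]

\begin{lemma}
\label{lem:var}
Let $\Lc\subseteq\Hb_n$ be a subspace, $R\in\Hb_n$, and $a_1<\dots<a_n$. Suppose that
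\begin{equation}
\label{eq:coercive}
\langle R,w\rangle+a\cdot\lambda(w)>0\qquad\text{for all }w\in\Lc\setminus\{0\}\text{ with }\lambda(w)\in K .
\end{equation}
Then there are $x\in K$, $y\in\Rb^n$ and an orthonormal basis of $\Cb^n$ in which the following statements hold.
\begin{enumerate}
\item $\diag(y)-R$ is orthogonal to $\Lc$.
\item If $v$ is feasible and the permutation $\pi$ preserves each run, then $\sum_i(y_{\pi(i)}+a_i)v_i\ge0$.
\item If $\{p,\dots,q\}$ is a run with $p<q$, then $v_{p,q}$ is not feasible.
\item Let $W$ be a linear space of feasible vectors, and let $G$ be a set of pairs $i<j$ with $x_i>x_j$ and $y_i>y_j$. Let $V$ be the space of Hermitian matrices whose diagonal lies in $W$ and whose entries above the diagonal vanish outside $G$. Then $\dim V=\dim W+2|G|$ and $V\cap\Lc=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\Lc^\perp$. On the closed cone $\{w\in\Hb_n:\lambda(w)\in K\}$ consider
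\[
F(w)=\tfrac12\|\Pi w\|^2+\langle R,w\rangle+a\cdot\lambda(w).
\]
If $F(w_m)\le0$ and $\|w_m\|\to\infty$, then any limit point of $w_m/\|w_m\|$ lies in $\Lc$ and violates~\eqref{eq:coercive}. Hence $\{F\le0\}$ is compact, and it contains $0$. Among the minimizers of $F$ choose $w$ of largest norm. Put $x=\lambda(w)$ and $Y=\Pi w+R$. For every $w'$ in the cone,
\begin{equation}
\label{eq:expand}
0\le F(w')-F(w)=\langle Y,w'-w\rangle+a\cdot(\lambda(w')-x)+\tfrac12\|\Pi(w'-w)\|^2 .
\end{equation}
Taking $w'=e^{\eps B}we^{-\eps B}$ shows that $\tr(B[w,Y])=0$ for all skew-Hermitian $B$. So $w$ and $Y$ commute. Choose a basis with $w=\diag(x)$ and $Y=\diag(y)$. Then (i) holds.

For (ii), add $\eps v_i$ to the diagonal entry $\pi(i)$ of $w$, for every $i$. The new matrix has ordered spectrum $x+\eps v$, and (ii) is the first order term of~\eqref{eq:expand}. If $v_{p,q}$ were feasible, averaging (ii) over the permutations of the run would give $a\cdot v_{p,q}\ge0$. This is false, which proves (iii).

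For (iv), let $h\in V\cap\Lc$ have diagonal $v$ and off-diagonal part $h'$. Let $B$ be the skew-Hermitian matrix with $B_{ij}=h_{ij}/(x_j-x_i)$ if $(i,j)$ or $(j,i)$ lies in $G$, and with all other entries zero. Then $[B,w]=h'$. For small $\eps$ of either sign, the matrix
\[
w'=e^{\eps B}\diag(x+\eps v)e^{-\eps B}=w+\eps h+\eps^2\bigl([B,\diag(v)]+\tfrac12[B,h']\bigr)+O(\eps^3)
\]
has $\lambda(w')=x+\eps v\in K$. Since $\Pi h=0$ and $[B,\diag(v)]$ has zero diagonal, \eqref{eq:expand} becomes
\[
0\le\eps\,(y+a)\cdot v-\eps^2\sum_{(i,j)\in G}\frac{y_i-y_j}{x_i-x_j}\,|h_{ij}|^2+O(\eps^3).
\]
Therefore $(y+a)\cdot v=0$ and $h'=0$. By~\eqref{eq:expand}, both $w+\eps h$ and $w-\eps h$ are then minimizers of $F$. Since $\|w\|$ is maximal, $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Put $\tau=t/c$ and $\xi(z)=(t-z)/\gamma$. The map $\xi$ is decreasing, fixes $\tau$, and sends $[\tau,n]$ into $[0,\tau]$. Let
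\[
G=\{(i,j)\in\mathbb{Z}^2:1\le i<j,\ \gamma i+j-1\le t\}.
\]
All these pairs have $j\le n$. Each $i\le\tau$ is the first entry of $\lfloor t-ci\rfloor+1$ pairs, and no other $i$ is. So~\eqref{eq:count} says that $k<\lfloor\tau\rfloor+2|G|$. In particular $1\le\tau<n$.

A small increase of $t$ changes neither $G$ nor $\lfloor\tau\rfloor$, and the conclusion passes to limits of matrices of norm one. It may therefore be assumed that $t>n$, that $\tau>1$ is not an integer, and that $\xi(j-1)>i$ for all $(i,j)\in G$.

For $v\in\Rb^n$ put $\Delta_v=M_v\circ\xi-M_v$ on $[\tau,n]$; thus $\Delta_v(\tau)=0$. Let $K$ be the polyhedral cone of nonincreasing vectors $x$ with sum zero such that $\Delta_x(m)\ge0$ for all integers $m\in(\tau,n)$. For $x\in K$ the function $M_x$ is concave and nonnegative. So $\Delta_x(n)\ge0$, and $\Delta_x$ is concave on every interval on which $M_x$ is affine. It follows that $\Delta_x\ge0$ on all of $[\tau,n]$. Hence $\lambda(u)\in K$ implies~\eqref{eq:maj}.

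Suppose that the theorem fails. Then $\ell(u)>0$ for all nonzero $u\in\Nc$ with $\lambda(u)\in K$. By compactness, \eqref{eq:coercive} holds with $\Lc=\Nc$, with $R$ representing $\ell$, and with $a_i=\delta i$ for a small $\delta>0$. Take $x$ and $y$ from Lemma~\ref{lem:var}. Call an integer $m\in(\tau,n)$ \emph{active} if $\Delta_x(m)=0$. A vector $v$ with sum zero is feasible if and only if it is nonincreasing on each run and $\Delta_v(m)\ge0$ for all active $m$.

\emph{Step 1. Let $\{p,\dots,q\}$ be a run with $p<q$, and let $I=[\max(\tau,p-1),\,q]$. Then $\tau<p<q<n$, and the interior of $\xi(I)$ contains no integer.}

Let $v=v_{p,q}$. The function $M_v$ is nonnegative, vanishes outside $(p-1,q)$, is concave on $[p-1,q]$, and is affine on $[p,q]$. By Lemma~\ref{lem:var}(iii) there is an active $m$ with $\Delta_v(m)<0$. Then $p\le m<q$, so $m$ is an interior point of $I$. As $\Delta_x$ is concave and nonnegative on $I$, it vanishes on $I$. Therefore $M_x$ is affine on $\xi(I)$.

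Assume that $p<\tau$. Then $I=[\tau,q]$, and $M_x$ is affine on the overlapping intervals $[\xi(q),\tau]$ and $[p-1,q]$. Maximality of the run gives $\xi(q)\ge p-1$. So $\Delta_v$ is concave on $I$. It vanishes at $\tau$ and is nonnegative on $[q,n]$. This contradicts $\Delta_v(m)<0$, and so $p>\tau$.

This holds for every run of length at least two. Hence each index $i<\tau$ is a run by itself, and $M_x$ is not affine near $i$. Thus no integer lies in the interior of $\xi(I)$. Finally, $\tau>1$ gives $x_1>x_2$, so $M_x>0$ on $(0,n)$. As $\xi(n)>0$, this gives $\Delta_x(n)>0$, and so $q<n$.

\emph{Step 2. Every $(i,j)\in G$ satisfies $x_i>x_j$ and $y_i>y_j$.}

From $ci\le\gamma i+j-1<t$ one gets $i<\tau$. So $\{i\}$ is a run, and $x_i>x_j$. Let $\{p,\dots,q\}$ be the run containing $j$. Then $\xi(q-1)\ge i$. This is clear if $q=j$. If $q>j$, the right endpoint of $\xi(I)$ is $\min(\tau,\xi(p-1))>i$, so Step~1 even gives $\xi(q)\ge i$.

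Let $v=e_i-e_q$, which is nonincreasing on each run. The function $M_v$ is nonnegative, equals $1$ on $[i,q-1]$, and vanishes on $[q,n]$. An integer $m\in(\tau,n)$ satisfies either $m\ge q$ or $i\le\xi(m)<m\le q-1$. In both cases $\Delta_v(m)\ge0$, so $v$ is feasible. Lemma~\ref{lem:var}(ii), with $\pi$ exchanging $j$ and $q$, gives $y_i-y_j\ge a_q-a_i>0$.

\emph{Step 3. There is a linear space $W$ of feasible vectors with $\dim W\ge\lfloor\tau\rfloor$.}

Let $W$ consist of the vectors $v$ with sum zero and $\Delta_v(m)=0$ for all integers $m\in(\tau,n)$. These are $n-\lfloor\tau\rfloor$ linear conditions. Let $v\in W$, and take a run as in Step~1. The function $M_v\circ\xi$ is affine on $I$. It agrees with $M_v$ at the endpoints of $I$ and at all integers in $I$. So $M_v$ is affine on $I$, which means $v_p=\dots=v_q$. Hence $v$ is feasible.

Lemma~\ref{lem:var}(iv) now gives a space of traceless matrices of dimension at least $\lfloor\tau\rfloor+2|G|>k$ that meets $\Nc$ only in $0$. This is impossible, because $\Nc$ has codimension $k$ among the traceless matrices.
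\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
After adding a multiple of $\one$ to $R$, assume that $\langle R,\omega\rangle=0$. The space $\Lc=\{\one,A_1,\dots,A_k\}^\perp+\Rb\omega$ has codimension at most $k$. The states in $\Lc$ are exactly those with the required expectation values. Let $K$ be the cone of nonnegative nonincreasing vectors. If the theorem fails, then by compactness~\eqref{eq:coercive} holds with $a_j=j-1-\mu$ for some $\mu>\frac12k\|\omega\|_\infty$.

Apply Lemma~\ref{lem:var}. Let $s$ be the number of positive entries of $x$, and put $b_j=\mu-y_j$. By (iii), the positive entries of $x$ are distinct. So $\pm e_i$ is feasible for $i\le s$, and (ii) gives $b_i=i-1$. If $s<n$, then $e_{s+1}$ is feasible, and (ii) gives $b_j\le s$ for all $j>s$.

Let $G$ be the set of pairs $(i,j)$ with $i\le s$ and $i-1<b_j$. Such pairs satisfy $i<j$, $x_i>x_j$ and $y_i>y_j$. Each $j$ is the second entry of at least $\max(b_j,0)$ pairs. By (iv), $2|G|\le k$. By (i), $\sum_j\omega_{jj}y_j=0$. Therefore
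\[
\mu=\sum_j\omega_{jj}b_j\le\|\omega\|_\infty|G|\le\tfrac12k\|\omega\|_\infty,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
If $\sigma$ is singular, take $\rho=\one/n$. Otherwise let $\beta=2n/(n+k)$, and apply Theorem~\ref{thm:guess} with $\omega=\one/n$ and $R=\beta^{-1}\log\sigma$. Put $g=\sum_j(j-1)\lambda_j(\rho)$. Since $\frac1n\tr\log\sigma\le-\log n$,
\[
\beta g+\tr\rho\log\sigma\le\frac{\beta k}{2n}-\log n .
\]
Comparing $\lambda(\rho)$ with the geometric distribution $(1-e^{-\beta})e^{-\beta(j-1)}$, as in Massey's bound on guessing~\cite{Massey}, gives $H(\rho)\le\beta g-\log(1-e^{-\beta})$. With $1-e^{-\beta}\ge\beta e^{-\beta/2}$ it follows that
\[
D(\rho\|\sigma)=-H(\rho)-\tr\rho\log\sigma\ge\log(n\beta)-\frac{\beta k}{2n}-\frac\beta2=\log(n\beta)-1 .\qedhere
\]
\end{proof}

\section{Optimal quantum exponential families}
\label{sec:opt}

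\subsection{The lower bound}

Put $d_c(n)=(1-\frac1c)\,n(n+1)$. The equation $n^2-1-k=d_c(n)$ is equivalent to $c=\frac{n(n+1)}{n+k+1}$. If it holds with $k\ge0$, then $c\le n$. Moreover, \eqref{eq:count} then holds for $t=n$. Indeed, with $s=\lfloor n/c\rfloor$ and $f=n/c-s$,
\begin{equation}
\label{eq:sum}
\sum_{i=1}^s\bigl(2\lfloor n-ci\rfloor+3\bigr)>\sum_{i=1}^s\bigl(2(n-ci)+1\bigr)=\frac{n^2}c-n+cf(1-f)+s>k,
\end{equation}
because $k=n^2/c-n+n/c-1$.

\begin{prop}
\label{prop:dim}
A $c$-bounded pair $(\Nc,\ell)$ on $\Cb^n$ satisfies $\dim\Nc\le d_c(n)$.
\end{prop}

\begin{proof}
Otherwise $\dim\Nc=d_{c'}(n)$ for some $c'>c$. By~\eqref{eq:sum}, Theorem~\ref{thm:maj} applies with $c'$ and $t=n$. By Lemma~\ref{lem:maj} the resulting $u\ne0$ satisfies $\tr\varphi_c(u)>\tr\varphi_{c'}(u)\ge0\ge\ell(u)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main} and of Corollary~\ref{cor:main}]
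The inequality is trivial if $\Nc=0$. Otherwise put $c=\exp(\max\DE)$. By Lemma~\ref{lem:dbar} and Proposition~\ref{prop:dim}, $n^2-1-k\le d_c(n)$, which is the claim.

Together with Example~\ref{ex:block}, this gives the bounds on $k_n(c)$. If $k\ge2n$, then $c=\lceil n^2/(k-n)\rceil$ is at most $n$ and satisfies $k_n(c)\le k$. Enlarging $\Tc$ does not increase $\max\DE$, so
\[
\log\frac{n(n+1)}{n+k+1}\le D_{n,k}\le\log\Bigl\lceil\frac{n^2}{k-n}\Bigr\rceil .
\]
This implies the asymptotic formula.
\end{proof}

\subsection{The case of equality}

The plan is to pass to smaller and smaller subspaces of $\Cb^n$ until the structure of $\Nc$ is visible, and then to extend this structure to the whole space. For an orthogonal decomposition $\Cb^n=S\oplus Z$ write
\[
h=\begin{pmatrix}h_S&X_h\\X_h^*&h_Z\end{pmatrix},\qquad X_h:Z\to S .
\]
Let $\Nc_S$ be the space of elements of $\Nc$ supported on $S$, and put
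\[
\Xc=\{X_h:h\in\Nc,\ h_Z=0\},\qquad \Nc^Z=\{h_Z:h\in\Nc\}.
\]
Then
\begin{equation}
\label{eq:split}
\dim\Nc=\dim\Nc_S+\dim\Xc+\dim\Nc^Z .
\end{equation}
If $(\Nc,\ell)$ is $c$-bounded, then so is its restriction to $\Nc_S$.

\begin{lemma}
\label{lem:split}
Let $(\Nc,\ell)$ be $c$-bounded, and let $u$ be a tight element with range $S$ and kernel $Z$.
\begin{enumerate}
\item $\Nc^Z$ consists of traceless operators, and it is $c$-bounded for a suitable functional.
\item If $h\in\Nc$ and $h_Z=0$, then $\ell(h)=\tr(\varphi_c'(u_S)h_S)$.
\item $\tr(X^*u_S^{-1}X)\le0$ for all $X\in\Xc$. In particular, $\dim\Xc\le2\rk(u^-)\dim Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\in\Nc$. The following facts on the eigenvalues of $u+\eps h$ are standard~\cite[Chapter~II]{Kato}. They can be chosen analytic in $\eps$. Those that do not tend to zero contribute $\tr\varphi_c(u)+\eps\tr(\varphi_c'(u_S)h_S)+O(\eps^2)$ to $\tr\varphi_c(u+\eps h)$. The others are $\eps\mu_i+O(\eps^2)$, where the $\mu_i$ are the eigenvalues of $h_Z$. If $h_Z=0$, they are $\eps^2\nu_i+O(\eps^3)$, where the $\nu_i$ are the eigenvalues of $-X_h^*u_S^{-1}X_h$.

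Put $L(h)=\ell(h)-\tr(\varphi_c'(u_S)h_S)$. By~\eqref{eq:hom}, as $\eps\downarrow0$,
\[
0\ge\tr\varphi_c(u+\eps h)-\ell(u+\eps h)=(\eps\log\eps)\tr h_Z+\eps\bigl(\tr\varphi_c(h_Z)-L(h)\bigr)+o(\eps).
\]
Applied to $\pm h$, this gives $\tr h_Z=0$, and then $\tr\varphi_c(h_Z)\le L(h)$. If $h_Z=0$, then $L(\pm h)\ge0$, which proves (ii). So $L(h)$ depends only on $h_Z$, which proves (i).

For $h_Z=0$ the expansion reads
\[
0\ge-(\eps^2\log\eps^2)\tr(X_h^*u_S^{-1}X_h)+O(\eps^2).
\]
This gives the inequality in (iii). It follows that $\Xc$ contains no nonzero map into the range of $u^+$, and the dimension bound follows.
\end{proof}

Call a $c$-bounded pair on $\Cb^n$, $n\ge1$, \emph{extremal} if $\dim\Nc=d_c(n)$. This forces $n\ge c$. Call a nonzero element $u$ \emph{balanced} if it is tight and $\rk u^-=\gamma\rk u^+$.

\begin{lemma}
\label{lem:descent}
Let $(\Nc,\ell)$ be extremal.
\begin{enumerate}
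\item If $u$ is balanced, with range $S$ and kernel $Z$, then $\Nc_S$ is extremal on $S$, and $\dim\Xc=2\rk(u^-)\dim Z$.
\item The number $c$ is an integer, and there is a subspace $S$ of dimension $c$ such that $\Nc_S$ consists of all traceless Hermitian operators on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m=\dim S$ and $r=\dim Z$, so that $\rk u^-=(1-\frac1c)m$. By Proposition~\ref{prop:dim} and Lemma~\ref{lem:split}, the three terms in~\eqref{eq:split} are at most $d_c(m)$, $2(1-\frac1c)mr$ and $d_c(r)$. These bounds add up to $d_c(n)$, so each is attained.

(ii) It suffices to find a singular balanced element whenever $n>c$. Repeated use of (i) then leads to an extremal $\Nc_S$ with $\dim S=c$, and $d_c(c)=c^2-1$.

Suppose that $u\in\Nc\setminus\{0\}$ satisfies~\eqref{eq:maj} with $t=n$, as well as $\ell(u)\le0$ and $\rk u^+<n/c$. By Lemma~\ref{lem:maj}, $0\le\tr\varphi_c(u)\le\ell(u)\le0$. Hence $u$ is balanced, and $\rk u=c\rk u^+<n$. It remains to find such a $u$.

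If $n/c$ is not an integer, it is provided by~\eqref{eq:sum}, Theorem~\ref{thm:maj} and Lemma~\ref{lem:maj}. Now let $n=cs$ with an integer $s\ge2$, so that $k=cs(s-1)+s-1$. For small $\eps>0$ put $c'=c+\eps$ and $t'=n+(s-1)\eps$. Then $s-1\le t'/c'<s$, and $t'-c'i\ge n-ci$ for $i\le s-1$. So the right side of~\eqref{eq:count} for $(c',t')$ is larger than $\sum_{i=1}^{s-1}(2(n-ci)+1)=k$. Theorem~\ref{thm:maj} gives $u_\eps$ of norm one, and $\rk u_\eps^+\le s-1$ by Lemma~\ref{lem:maj}. Any limit point of $u_\eps$ as $\eps\to0$ has the required properties.
\end{proof}

The next lemma produces the time reversal.

\begin{lemma}
\label{lem:theta}
Let $(\Nc,\ell)$ be $c$-bounded. Let $S$ be a subspace of dimension $c$ such that $\Nc_S$ consists of all traceless Hermitian operators on $S$, and let $Z=S^\perp$.
\begin{enumerate}
\item $\ell$ vanishes on $\Nc_S$, and $u_\psi=c\,\psi\psi^*-\one_S$ is balanced for every unit vector $\psi\in S$.
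\item If $Z\ne0$ and $\dim\Xc=2\gamma\dim Z$, then $c=2$, and there is a time reversal $\Theta$ preserving $S$ and $Z$ such that $\Xc=\{X:Z\to S\mid\Theta X=-X\Theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $S$, the operator $u_\psi$ has the simple eigenvalue $\gamma$ and the eigenvalue $-1$ with multiplicity $\gamma$. So $\ell(u_\psi)\ge\tr\varphi_c(u_\psi)=0$. The $u_\psi$ sum to zero over any orthonormal basis of $S$, hence $\ell(u_\psi)=0$. They span $\Nc_S$.

(ii) On $S$ one has $u_\psi^{-1}=\frac c\gamma\psi\psi^*-\one_S$. So Lemma~\ref{lem:split}(iii) gives
\begin{equation}
\label{eq:X}
\|X^*\psi\|^2\le\tfrac\gamma c\|X\|^2\qquad(X\in\Xc).
\end{equation}
Let $\Yc$ be the orthogonal complement of $\Xc$ in the space of all complex linear maps $Z\to S$. It has the same real dimension as $Z$. Define real linear maps
\[
T_\psi:\Yc\to Z,\qquad T_\psi Y=\sqrt c\;Y^*\psi .
\]
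Let $\chi\in Z$ be a unit vector. By~\eqref{eq:X}, the projection of $\psi\chi^*$ onto $\Xc$ has squared norm at most $\gamma/c$. So its projection onto $\Yc$ has squared norm at least $1/c$. The real adjoint of $T_\psi$ sends $\chi$ to $\sqrt c$ times the latter projection. Hence all singular values of $T_\psi$ are at least one. But $\sum_i\|T_{\psi_i}Y\|^2=c\|Y\|^2$ for every orthonormal basis $\psi_1,\dots,\psi_c$ of $S$. Therefore every $T_\psi$ is an isometry onto $Z$, and $YY^*$ is a scalar for every $Y\in\Yc$.

Fix such a basis and put $J_{ji}=T_{\psi_j}T_{\psi_i}^{-1}$ for $i\ne j$. Since $YY^*$ is a scalar, each $J=J_{ji}$ satisfies $\chi^*J\chi=0$ for all $\chi\in Z$. Write $J=J'+J''$, with $J'$ complex linear and $J''$ antilinear. Multiplying $\chi$ by $\sqrt{-1}$ preserves $\chi^*J'\chi$ and changes the sign of $\chi^*J''\chi$. So $\chi^*J'\chi=0$ for all $\chi$, and $J'=0$. Thus $J$ is antiunitary. Polarization gives $\chi^*J\eta=-\eta^*J\chi$, whence
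\[
\chi^*J^2\eta=-(J\eta)^*J\chi=-\chi^*\eta ,
\]
that is, $J^2=-\one_Z$. If $c\ge3$, then $J_{31}=J_{32}J_{21}$ is both antilinear and linear, which is impossible. So $c=2$.

Define $\Theta$ by $\Theta\psi_1=\psi_2$, $\Theta\psi_2=-\psi_1$ and $\Theta|_Z=J_{21}$. For $Y\in\Yc$ the antilinear maps $Y^*\Theta$ and $\Theta Y^*$ agree on $\psi_1$ and $\psi_2$, so $\Theta Y\Theta^{-1}=Y$. The map $X\mapsto\Theta X\Theta^{-1}$ is an antilinear isometric involution. Its two eigenspaces are therefore orthogonal and have equal real dimension. They must be $\Yc$ and $\Xc$.
\end{proof}

\begin{proof}[Proof of the equality statement in Theorem~\ref{thm:main}]
The first two families in the list have $\max\DE=0$ and $\max\DE=\log n$, so they attain the bound. Kramers families attain it by Example~\ref{ex:kramers}.

Conversely, suppose that equality holds and $\Nc\ne0$. Then $(\Nc,\ell)$ is extremal for $c=\exp(\max\DE)$. Take $S$ from Lemma~\ref{lem:descent}(ii) and let $Z=S^\perp$. If $Z=0$, then $k=0$, and $\ell=0$ by Lemma~\ref{lem:theta}(i). So $\Ec=\{\one/n\}$.

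Let $Z\ne0$. Lemma~\ref{lem:descent}(i), applied to $u_\psi$, verifies the hypothesis of Lemma~\ref{lem:theta}(ii). So $c=2$, and there is a time reversal $\Theta$ such that $\Nc$ contains all $h\in\Nc_\Theta$ with $h_Z=0$. It remains to treat the elements of $\Nc_\Theta$ supported on $Z$.

Let $P\subseteq Z$ be a $\Theta$-invariant plane and $S'=S\oplus P$. Fix a nonzero $A\in\Nc_S$; it is invertible on $S$. Let $X:P\to S$ be nonzero with $\Theta X=-X\Theta$. Then $X^*X$ commutes with $\Theta$, so it is a scalar on $P$, and $X$ is invertible. The operators
\[
u_\pm=\begin{pmatrix}A&\pm X\\ \pm X^*&0\end{pmatrix}
\]
on $S'$, extended by zero, lie in $\Nc\cap\Nc_\Theta$ and have range $S'$. They are balanced, because $c=2$ and their spectra are symmetric. By Lemma~\ref{lem:descent}(i), $\dim\Nc_{S'}=d_2(4)=10$.

Let $h\in\Nc_{S'}$. By Lemma~\ref{lem:split}(i), applied to $A$, the diagonal block of $h$ on $P$ is traceless, and hence so is the block on $S$. Thus both diagonal blocks anticommute with $\Theta$. The operators $u_+$ and $u_-$ are unitarily equivalent, and on $S'$ their eigenvalues have at most two absolute values. So there are numbers $b_0$ and $b_1>0$ with $\log|u_\pm|=b_0+b_1u_\pm^2$ on $S'$. Lemma~\ref{lem:split}(ii), applied to both $u_+$ and $u_-$, yields
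\[
0=\tr\bigl((u_+^2-u_-^2)h\bigr)=4\langle AX,X_h\rangle .
\]
As $X$ varies, $AX$ runs through all nonzero maps $P\to S$ that commute with $\Theta$. Hence $X_h$ anticommutes with $\Theta$, and $h\in\Nc_\Theta$.

The elements of $\Nc_\Theta$ supported on $S'$ also form a space of dimension $10$, so all of them lie in $\Nc$. In particular $\Nc$ contains the traceless Hermitian operators on every $\Theta$-invariant plane $P\subseteq Z$. By Example~\ref{ex:kramers} these span the elements of $\Nc_\Theta$ supported on $Z$. Therefore $\Nc\supseteq\Nc_\Theta$, and the dimensions agree. Finally, $\ell(u)=\tr\varphi_2(u)=0$ on $\Nc_\Theta$, so $\Ec$ is the Kramers family of $\Theta$.
\end{proof}

\section{Families with $\max\DE=\log2$}
\label{sec:log2}

For even $n$, Theorem~\ref{thm:log2} follows from Theorem~\ref{thm:main}; note that $\{\one/2\}$ is the Kramers family on $\Cb^2$. For odd $n$ there is no time reversal, and the bound of Proposition~\ref{prop:dim} can be improved.

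\begin{prop}
\label{prop:odd}
If $n$ is odd, then a $2$-bounded pair $(\Nc,\ell)$ on $\Cb^n$ has $\dim\Nc\le(n^2-1)/2$.
\end{prop}

\begin{proof}
Use induction on $n$. There is nothing to prove if $\Nc=0$, which covers $n=1$. Let $u\in\Nc$ be a nonzero element of minimal rank $m\ge2$, with range $S$ and kernel $Z$, and put $r=n-m$. Choose the sign of $u$ so that $\rk u^-\le m/2$. Since $u$ is tight, Lemma~\ref{lem:split} applies. By minimality, every nonzero element of $\Nc_S$ is invertible on $S$.

Suppose that $m$ is odd. The determinant is then an odd function on $\Nc_S$ that vanishes only at $0$, so $\dim\Nc_S=1$. By~\eqref{eq:split} and Proposition~\ref{prop:dim},
\[
\dim\Nc\le1+(m-1)r+\frac{r(r+1)}2=\frac{n^2-1}2-\frac{m^2-3+r}2<\frac{n^2-1}{2}.
\]

Suppose that $m$ is even. Then $r$ is odd, and $\dim\Nc^Z\le(r^2-1)/2$ by induction. So it suffices to show that
\begin{equation}
\label{eq:odd}
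\dim\Nc_S+\dim\Xc\le m^2/2+mr .
\end{equation}
Lemma~\ref{lem:split} gives $\dim\Xc\le mr$. For a unit vector $\psi\in S$, the map $h\mapsto h\psi$ is injective on $\Nc_S$, and $\psi^*h\psi$ is real. Hence $\dim\Nc_S\le2m-1$. Thus~\eqref{eq:odd} can fail only if $m=2$, $\dim\Nc_S=3$ and $\dim\Xc=2r$. In that case Lemma~\ref{lem:theta}(ii) gives a time reversal on $\Cb^n$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log2} for odd $n$]
By Lemma~\ref{lem:dbar} and Proposition~\ref{prop:odd}, $k_n(2)+1\ge(n^2+1)/2$. Example~\ref{ex:block} with $c=2$ attains this value.
\end{proof}

A space of matrices with symmetric spectra is $2$-bounded with $\ell=0$. The normal spaces of Example~\ref{ex:kramers} and of Example~\ref{ex:block} with $c=2$ are of this kind. This gives a statement of pure linear algebra.

\begin{cor}
The largest dimension of a real space of Hermitian $n\times n$ matrices whose spectra, counted with multiplicity, are all symmetric about zero is $(n^2-1)/2$ for odd $n$ and $n(n+1)/2$ for even $n$. In the even case only the spaces $\Nc_\Theta$ attain it.
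\end{cor}

Rauh~\cite{Rauh} conjectured that the optimal error for distributions is $\log\lceil N/(k+1)\rceil$. For quantum states the optimal error need not be the logarithm of an integer.

\begin{ex}
\label{ex:three}
One has $\log2<D_{3,3}\le\log\frac94$.

For the lower bound, note that in a $3$-bounded pair on $\Cb^3$ the norm of $\ell$ is at most an absolute constant. If $D_{3,3}\le\log 2$, then Lemma~\ref{lem:dbar} and compactness would give a $2$-bounded pair with $\dim\Nc=5$. This contradicts Proposition~\ref{prop:odd}.

For the upper bound, let $\Tc$ be spanned by $\one$ and the traceless matrices supported on the first two coordinates, and let $R=\diag(0,0,\log2)$. The family is invariant under unitaries of the first two coordinates. It contains $\sigma_\theta=\diag(\theta^2,(1-\theta)^2,2\theta(1-\theta))$ for $0<\theta<1$. Given $\rho$, assume by invariance that $\rho_{12}=0$ and that the diagonal $(p_1,p_2,p_3)$ satisfies $p_1\ge p_2$. Let $h_2$ be the binary entropy. A projective measurement does not increase the average entropy~\cite{Lindblad}, so
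\[
H(\rho)\ge(p_1+p_2)\,h_2\Bigl(\frac{p_2}{p_1+p_2}\Bigr)\ge2p_2\log2 .
\]
With $\theta=p_1+p_3/2$, passing to the limit if $\theta=1$,
\[
\DE(\rho)\le-H(\rho)+2h_2(\theta)-p_3\log2\le2\bigl(h_2(\theta)-(1-\theta)\log2\bigr)\le2\log\tfrac32 .
\]
\end{ex}

\section{Discussion}
\label{sec:discussion}

For distributions, an error of $\log c$ allows one to keep a fraction $1/c$ of the parameters, and no fewer~\cite{Rauh}. Corollary~\ref{cor:main} shows that the same rule holds to leading order for quantum states, with the dimension $n^2$ of $\Hb_n$ in place of the number of points. The rule has a different meaning here, since the error of the single state $\one/n$ is only $\log n$. By Theorem~\ref{thm:main}, any $o(n)$ observables improve on that trivial estimate by only $o(1)$ in the worst case. The terms of order $n$ also have no classical counterpart. At one bit and even $n$, the block diagonal states are not optimal, and the only optimal families come from an antiunitary symmetry.

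Two questions remain open. For integers $3\le c<n$, the number $k_n(c)$ is determined here only up to $O(n)$. For a fixed non-integer $c>2$, the results give
\[
\frac1c\le\liminf_{n\to\infty}\frac{k_n(c)}{n^2}\le\limsup_{n\to\infty}\frac{k_n(c)}{n^2}\le\frac1{\lfloor c\rfloor}.
\]
Example~\ref{ex:three} shows that $k_n(c)$ can be smaller than $k_n(\lfloor c\rfloor)$. It is not known whether the difference can be of order $n^2$.

\end{document}
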